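# THE IDEAL PRECONDITIONED EIGENSOLVER FOR SEVERAL EIGENPAIRS: A SHARP INEQUALITY FOR DETERMINISTIC CONVERGENCE FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many applications of a symmetric positive definite preconditioner are needed, in the worst case and in exact arithmetic, to compute eigenvectors for $m$ simple extreme eigenvalues of a symmetric definite pencil to high accuracy. Let $\kappa>1$ be the preconditioned condition number, and let $\gamma$ be the relative gap between the wanted and unwanted eigenvalues. We prove that the asymptotic convergence factors $r_1,\dots,r_m$ per application, for any deterministic matrix-free method, satisfy
$$r_1\cdots r_{m-1}\,\frac{r_m-\beta}{1-\beta r_m}\ \ge\ \frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \beta=\frac{1-\sqrt\gamma}{1+\sqrt\gamma}.$$
For every $\kappa$ and every such spectrum, equality is attained by a short-recurrence method that needs spectral bounds but not the eigenvalues. Consequently, a common accuracy $\varepsilon\to0$ costs $\frac12\sqrt\kappa\,(\gamma^{-1/2}+m-1)\ln(1/\varepsilon)$ applications, up to a factor $1+1/(3\kappa-3)$ and lower-order terms. This is the price of one "ideal" conjugate gradient eigenvector computation plus $m-1$ linear solves. For $m>1$, the LOBPCG and block Davidson methods cost strictly more in the worst case.

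**Key words.** symmetric eigenvalue problems, preconditioning, optimal methods, lower bounds, shifted linear systems

**AMS subject classifications.** 65F15, 65F08, 68Q17

## 1. Introduction.

Let $A$ and $B$ be real symmetric $n$-by-$n$ matrices with $A>0$. We want the $m$ largest eigenvalues $\mu_1>\dots>\mu_m$ of the pencil $B-\mu A$ and their eigenvectors $x_1,\dots,x_m$. The matrices are available only through products with vectors, as is a symmetric positive definite preconditioner $T\approx A^{-1}$.

For $m=1$, Knyazev [8] proposed measuring every eigensolver against an "ideal" method: preconditioned conjugate gradients for the null vector of $\mu_1A-B$, with $\mu_1$ known. For $m>1$, he conjectured a convergence rate for his LOBPCG method [8, (5.5)]. He left open what the ideal solver for several eigenpairs should be when both speed and cost are counted [8, section 8]. We answer this question for deterministic methods, in terms of worst-case asymptotic convergence factors.

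Sharp bounds are known for preconditioned inverse iteration [9]; see also [1]. Accelerated local convergence for one eigenpair is proved in [11]. Practical methods for many eigenpairs spend preconditioner applications on each eigenvector separately [8, 14]. The Lanczos method and multishift Krylov solvers [7] instead share all their products among the targets. This sharing rests on shift invariance, which a general preconditioner destroys [13].

Lower bounds for a single linear system come from polynomial approximation [5, 10]. They suggest two obstacles in our problem: the slowest eigenvector costs one ideal run, and each eigenvector costs at least one linear solve. They do not tell whether a method can overcome both obstacles with the same products. We show that the two costs add, and that nothing more has to be paid.

Section 2 defines the class of methods and states the main theorem. In section 3 we construct the optimal recurrence for shifted linear systems. Designing iterations through analytic functions is an idea from control theory, e.g., [15], and extracting several frequencies from one time-stepping run is used for wave problems [2]. Section 4 turns the recurrence into an eigensolver by the standard Newton, or Jacobi–Davidson, correction [4, 12].

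Sections 5 and 6 prove the lower bound. As in [10], the problem is built while the method runs. Here a preconditioner is constructed one direction at a time by the Borsuk–Ulam theorem, and two determinants control the error. Section 7 gives consequences for block methods and for shifted systems.

## 2. Preconditioned eigensolvers and their convergence factors.

Fix $\kappa>1$, numbers $\mu_1>\dots>\mu_m>1$, and an angle $0<\phi<\pi/2$. Our class consists of all problems, of any size $n$, with the following properties:

- The preconditioner satisfies $A\le T^{-1}\le\kappa A$.
- The $m$ largest eigenvalues are $\mu_1,\dots,\mu_m$, and the others lie in $[0,1]$.
- The $m$ starting vectors span a subspace whose largest angle with $\operatorname{span}\{x_1,\dots,x_m\}$ is at most $\phi$.

Angles are measured in the $A$-based scalar product. Other spectral bounds reduce to these by scaling $T$ and replacing $B$ with a combination of $B$ and $A$. Constants $C$ depend only on the parameters of the class.

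A *method with budget $N$* is any deterministic procedure that multiplies vectors of its choice by $A$, $B$, and $T$, uses $T$ at most $N$ times, and returns $m$ vectors. It may know all the parameters of the class and perform arbitrary computations between products. The total number of products may be any number $Q$ that does not depend on $n$.

Let $\varepsilon_j(N)$ be the supremum, over the class, of the sine of the angle between the $j$th output and $x_j$. We call $(r_1,\dots,r_m)\in(0,1]^m$ *attainable* if some sequence of methods has
$$\limsup_{N\to\infty}\varepsilon_j(N)^{1/N}\le r_j,\qquad j=1,\dots,m.$$

Put $\gamma_j=1-1/\mu_j$, $\gamma=\gamma_m$, and
$$q_0=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad q_j=\frac{1-\sqrt{\gamma_j/\kappa}}{1+\sqrt{\gamma_j/\kappa}},\qquad \beta=\frac{1-\sqrt\gamma}{1+\sqrt\gamma}.$$
Thus $q_0$ is the conjugate gradient factor for a system with $A$. The number $q_j$ is the factor conjectured in [8] for the $j$th vector of LOBPCG, per block step.

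**THEOREM 2.1.** *For the class above, the following statements hold.*

(i) *Every attainable tuple satisfies*
$$r_1\cdots r_{m-1}\,\frac{r_m-\beta}{1-\beta r_m}\ge q_0. \tag{2.1}$$

(ii) *There is an attainable tuple $z_1<\dots<z_m<1$ for which (2.1) is an equality.*

(iii) *The tuple with all entries equal to $e^{-1/w}$ is attainable, where*
$$w=\frac1{|\ln q_m|}+\frac{m-1}{|\ln q_0|}. \tag{2.2}$$

*The methods in* (ii) *and* (iii) *store $O(m)$ vectors and use at most $N+o(N)$ products with each of $A$ and $B$.*

We shall use the functions
$$\psi(r)=\frac{1-\beta r}{1-\beta/r}\quad(\beta<r\le1),\qquad \ell(\rho)=\ln\psi(e^{-\rho})=\sum_{i\ge1}\frac{2\beta^i}{i}\sinh(i\rho).$$
The series shows that $\ell$ is increasing and convex, with $\ell(0)=0$ and $\ell'(0)=\gamma^{-1/2}-1$. Inequality (2.1) says that $r_m>\beta$ and $r_1\cdots r_m\ge q_0\psi(r_m)$. A direct calculation gives
$$\frac{r}{\psi(r)}=\frac{r-\beta}{1-\beta r}=\frac{1-s}{1+s}\quad\text{for}\quad r=\frac{1-s\sqrt\gamma}{1+s\sqrt\gamma},\quad 0\le s<1. \tag{2.3}$$
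In particular, $q_m=q_0\psi(q_m)$. For $m=1$, therefore, (2.1) reduces to $r_1\ge q_1$, the factor of the ideal method of [8].

Let $W$ be the infimum of those $t$ for which $(e^{-1/t},\dots,e^{-1/t})$ is attainable. To leading order, $W\ln(1/\varepsilon)$ is the optimal cost of a common accuracy $\varepsilon$.

**COROLLARY 2.2.** *Let $q_*\in(\beta,1)$ be the root of $q_*^{m-1}(q_*-\beta)=q_0(1-\beta q_*)$. Then*
$$\frac{\gamma^{-1/2}+m-1}{|\ln q_0|}\le\frac1{|\ln q_*|}\le W\le w\le\frac{\sqrt\kappa}{2}\left(\gamma^{-1/2}+m-1\right). \tag{2.4}$$
*The ratio of the outer terms is at most $1+1/(3\kappa-3)$. For fixed $\kappa$, $m$, and $\mu_m$, we have $W\to1/|\ln q_*|$ as $\mu_1\downarrow\mu_m$.*

*Proof.* With all $r_j=e^{-\rho}$, inequality (2.1) reads $m\rho+\ell(\rho)\le|\ln q_0|$. Equality holds at $\rho=|\ln q_*|$, and $\ell(\rho)\ge\ell'(0)\rho$. This proves the lower bounds. The upper bounds follow from (iii) and $\operatorname{artanh}t\ge t$.

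The ratio of the outer terms is $\sqrt\kappa\operatorname{artanh}\kappa^{-1/2}=\sum_{i\ge0}\kappa^{-i}/(2i+1)$. Finally, $W\le1/|\ln z_m|$ by (ii), and we show in section 3 that $z_m\to q_*$ as $\mu_1\downarrow\mu_m$. $\square$

For the values $\kappa=4$ and $\kappa=1000$ used in the tests of [8], the ratio is below $1.1$ and $1.0004$, respectively.

## 3. The "ideal" recurrence for several shifts.

In this section we write $K=T^{-1}$, assume
$$0\le B\le A\le K\le\kappa A, \tag{3.1}$$
and solve the systems
$$(\mu_jA-B)d_j=g_j \tag{3.2}$$
with arbitrary right-hand sides. One run treats the indices in $J\cup\{m\}$, where $J\subset\{1,\dots,m-1\}$.

We first choose the scalar parameters. For $0<s<1$, let $\zeta_j\in(0,1)$ solve
$$\mu_j-1=\frac1{1-\zeta^2}\left[\zeta^2+\frac{1-s^2}{1-\gamma}\cdot\frac{1+\gamma\sigma}{\sigma(1+\sigma)}\right],\qquad \sigma=\frac s\zeta, \tag{3.3}$$
and put $z_j=(1-\zeta_j)/(1+\zeta_j)$. The right-hand side of (3.3) increases strictly from $0$ to $\infty$ with $\zeta$. It decreases strictly with $s$ and tends to $\infty$ as $s\to0$. Hence $z_j$ is well defined, decreases with $s$, and tends to $1$ as $s\to0$. Also $z_1<\dots<z_m$, and substitution shows that $\zeta_m=s\sqrt\gamma$.

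There is therefore a unique $s\in(0,\kappa^{-1/2}]$ with
$$\frac{1-s}{1+s}\prod_{j\in J}z_j=q_0, \tag{3.4}$$
and we fix this value. By (2.3),
$$\frac{z_m-\beta}{1-\beta z_m}\prod_{j\in J}z_j=q_0. \tag{3.5}$$
Strict monotonicity makes $s$ and the $z_j$ continuous functions of $\mu_1\ge\dots\ge\mu_m>1$. If $J=\{1,\dots,m-1\}$ and the shifts coincide, (3.5) gives $z_j=q_*$. This is the limit used in Corollary 2.2.

Next, define the scalar functions
$$\sigma(z)=s\,\frac{1+z}{1-z},\qquad \pi(z)=\prod_{j\in J}\frac{z_j-z}{1-z_jz},\qquad \eta(z)=\frac{1-\pi(z)}{1+\pi(z)},$$
and the matrix function
$$P(z)=\frac{1-s^2}{\kappa-1}\left[\frac{1+\gamma\sigma\eta}{\sigma+\eta}(K-A)+\frac{\eta+\gamma\sigma}{1+\sigma\eta}(\kappa A-K)\right]+(1-\gamma)\left[\sigma(A-B)+\frac{s^2}{\sigma}B\right]. \tag{3.6}$$

**LEMMA 3.1.**

(a) *For $|z|<1$, the function $P$ is analytic and has a positive definite Hermitian part. Moreover, $P(0)\ge(1-\gamma)sA$.*

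(b) *The coefficients of $A$ and $B$ in $P(z)$ vanish at $z=0$.*

(c) *For $j\in J\cup\{m\}$, we have $P(z_j)=\lambda_j(\mu_jA-B)$, where $\lambda_j=(1-\gamma)s(\zeta_j^{-1}-\zeta_j)$.*

*Proof.* (a) In the unit disk, $\sigma$ has positive real part, and so does $\eta$ if $J\ne\emptyset$. The first fraction in the first bracket of (3.6) equals
$$\frac1{\sigma+\eta}+\frac{\gamma}{\sigma^{-1}+\eta^{-1}},$$
and the second results from it on replacing $\eta$ with $1/\eta$. If $J=\emptyset$, then $\eta=0$ and the fractions are $1/\sigma$ and $\gamma\sigma$.

In either case, all four scalar coefficients have positive real parts. They multiply positive semidefinite matrices, of which the last two sum to $A$. Since $\sigma(0)=s$, the bound on $P(0)$ follows too.

(b) The claim for $B$ follows from $\sigma(0)=s$. With $\eta=\eta(0)$, condition (3.4) means that $\sqrt\kappa=(1+s\eta)/(s+\eta)$. Hence
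$$\kappa-1=\frac{(1-s^2)(1-\eta^2)}{(s+\eta)^2},\qquad \kappa\,\frac{\eta+\gamma s}{1+s\eta}-\frac{1+\gamma s\eta}{s+\eta}=-\frac{(1-\gamma)s(1-\eta^2)}{(s+\eta)^2}.$$
The two terms of (3.6) thus contribute $-(1-\gamma)s$ and $(1-\gamma)s$ to the coefficient of $A$.

(c) For $j\in J$ we have $\eta(z_j)=1$, so both fractions equal $(1+\gamma\sigma)/(1+\sigma)$. At $z_m$ we have $\sigma=\gamma^{-1/2}$, so both equal $\sqrt\gamma$, which is the same expression. The matrix $K$ drops out, and
$$P(z_j)=(1-s^2)\frac{1+\gamma\sigma}{1+\sigma}A+(1-\gamma)\sigma\left[A-(1-\zeta_j^2)B\right],\qquad\sigma=s/\zeta_j.$$
Now apply (3.3). $\square$

The coefficients of $P$ have a common denominator $\chi$, of degree at most $2m+2$, with $\chi(0)=1$. Write
$$\chi(z)P(z)=a(z)K-b(z)A-c(z)B.$$
The polynomials $a,b,c$ have degree at most $2m+2$. By Lemma 3.1, their constant terms satisfy $a_0>0$ and $b_0=c_0=0$.

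> **ALGORITHM 3.1. THE IDEAL RECURRENCE.**
>
> **Input:** $\kappa$, the shifts $\mu_j$ and vectors $g_j$ for $j\in J\cup\{m\}$, and a number of steps $k$.
>
> 1. Scale the nonzero $g_j$ so that $(g_j,Tg_j)=1$.
> 2. Let $G$ be the vector polynomial of degree at most $|J|$ with $G(z_j)=\lambda_jg_j$. Write $\chi G=\sum_iF_iz^i$.
> 3. For $i=0,\dots,k-1$, taking $y_l=0$ for $l<0$, compute
> $$a_0y_i=T\Big[F_i+\sum_{l\ge1}\big(b_lAy_{i-l}+c_lBy_{i-l}\big)\Big]-\sum_{l\ge1}a_ly_{i-l}.$$
>
> **Output:** $\tilde d_j=\sum_{i<k}z_j^iy_i$, with the scaling undone, and $\tilde d_j=0$ if $g_j=0$.

Each step needs one product with each of $A$, $B$, and $T$, however many systems are being solved. The sums are accumulated along the way.

**THEOREM 3.2.** *Assume* (3.1).

(a) *Algorithm 3.1 uses at most $k+m$ applications of $T$ and gives $\|\tilde d_j-d_j\|_A\le Cz_j^k\|d_j\|_A$ for $j\in J\cup\{m\}$.*

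(b) *A sequence of $m$ runs, with at most $k+C$ applications in total, gives $\|\tilde d_j-d_j\|_A\le Ce^{-k/w}\|d_j\|_A$ for all $j$.*

*The constants are locally uniform in the distinct shifts.*

*Proof.* (a) By Lemma 3.1, $Y=P^{-1}G$ is analytic in the unit disk and $Y(z_j)=d_j$. Comparing coefficients in $\chi PY=\chi G$ shows that $Y=\sum_iy_iz^i$.

Carathéodory's lemma [6] states that if $\sum_ip_iz^i$ has positive real part in the disk and $p_0$ is real, then $|p_i|\le2p_0$. Apply it to the real quadratic forms of $A^{1/2}P^{-1}A^{1/2}$. The Taylor coefficients of this function are real symmetric, so their norms are at most $2/((1-\gamma)s)$.

After scaling, $\|g_j\|_{A^{-1}}\le\sqrt\kappa$. Hence $\|y_i\|_A\le C$ for all $i$, and the tail of the series at $z_j$ is at most $Cz_j^k$. Undoing the scaling multiplies this bound by $\|g_j\|_T\le\mu_j\|d_j\|_A$.

(b) Run number $l$ uses $J=\{l,\dots,m-1\}$ and the current residuals as right-hand sides. Denote its exponents by $\rho_{lj}=|\ln z_j|$ for $j\ge l$. They decrease with $j$, so we can successively choose $t_1,\dots,t_m>0$ with
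$$\sum_{l\le j}t_l\rho_{lj}=1,\qquad j=1,\dots,m.$$

Put $\bar\rho=|\ln q_m|$. By (3.5) and (2.3),
$$\sum_{j=l}^{m-1}\rho_{lj}+\rho_{lm}+\ell(\rho_{lm})=|\ln q_0|=\bar\rho+\ell(\bar\rho).$$
Thus $\rho_{lm}\le\bar\rho$, and convexity gives $\rho_{lm}+\ell(\rho_{lm})\le|\ln q_0|\,\rho_{lm}/\bar\rho$. Consequently,
$$1\le\frac{\rho_{lm}}{|\ln q_m|}+\sum_{j=l}^{m-1}\frac{\rho_{lj}}{|\ln q_0|}.$$
Multiplying by $t_l$ and summing gives $\sum_lt_l\le w$. It remains to give run $l$ a length of $\lceil t_lk/w\rceil$ steps and apply (a). $\square$

## 4. The eigensolver.

We now replace the known shifts with Ritz values.

> **ALGORITHM 4.1. THE OUTER ITERATION.**
>
> **Input:** an $m$-dimensional subspace $\mathcal X$ and an integer $\nu_0$.
>
> For $\nu=\nu_0,\nu_0+1,\dots$:
>
> 1. Compute the Ritz values $\tilde\mu_j$ and $A$-orthonormal Ritz vectors $X=[\tilde x_1,\dots,\tilde x_m]$ in $\mathcal X$. Let $\mathcal V$ be the $A$-orthogonal complement of $\mathcal X$.
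> 2. Using either part of Theorem 3.2 with $k=\nu$ and all $m$ shifts, approximate the solutions $d_j\in\mathcal V$ of
> $$(v,(\tilde\mu_jA-B)d_j)=(v,B\tilde x_j)\quad\text{for all }v\in\mathcal V.$$
> For this purpose, first divide the equations by $1+1/\nu$, absorbing the factor into $B$ and the shifts.
> 3. Replace $\mathcal X$ with $\operatorname{span}\{\tilde x_j+\tilde d_j\}$.
>
> **Output:** the Ritz pairs in the last subspace.

The inverse of the form $K$ restricted to $\mathcal V$ is
$$T-TAX(X^TATAX)^{-1}X^TAT.$$
Once $TAX$ is stored, applying it costs one product with $T$.

*Proof of Theorem 2.1*(ii) *and* (iii). Let $r_j$ denote $z_j$ in case (ii), with $J=\{1,\dots,m-1\}$, and $e^{-1/w}$ in case (iii). Equality in (ii) is (3.5), so only attainability has to be shown.

All norms in this proof are $A$-based. Normalize $x_j$, and put $\tau_j=\operatorname{dist}(x_j,\mathcal X)$ and $\tau=\max_j\tau_j$. With respect to $\mathcal X\oplus\mathcal V$, write
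$$A^{-1}B=\begin{pmatrix}\Theta&R^*\\R&H\end{pmatrix},\qquad\Theta=\operatorname{diag}(\tilde\mu_j).$$
The sine of the largest angle between $\mathcal X$ and the wanted subspace is at most $\sqrt m\,\tau$. Therefore
$$\|R\|=O(\tau),\qquad\tilde\mu_j=\mu_j+O(\tau^2),\qquad 0\le H\le1+O(\tau^2).$$

Write $x_j=Xc+v$ with $v\in\mathcal V$, so that $\|v\|=\tau_j$. Then
$$(\mu_j-\Theta)c=R^*v,\qquad(\mu_j-H)v=Rc.$$
For small $\tau$, the first equation gives $c_i=O(\tau\tau_j)$ for $i\ne j$. Hence $|c_j|\ge1/2$ and $\mu_j-\tilde\mu_j=O(\tau\tau_j)$. The vector $(\tilde\mu_j-H)d_j$ is the $j$th column of $R$, so the second equation gives $v-c_jd_j=O(\tau\tau_j)$. Thus
$$x_j=c_j(\tilde x_j+d_j)+O(\tau\tau_j),\qquad\|d_j\|=O(\tau_j). \tag{4.1}$$

Fix $0<\underline r<\min_jr_j$, and suppose that $\tau\le\underline r^{\,\nu}$ at the start of step $\nu$. If $\nu_0$ is large, then $H\le1+1/\nu$, so (3.1) holds on $\mathcal V$ after the division in line 2. By Theorem 3.2 and (4.1), the new distances satisfy
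$$\tau_j'\le C\big(\tau+(r_j+o(1))^\nu\big)\tau_j\le(r_j+o(1))^\nu\tau_j,$$
where $o(1)$ refers to $\nu\to\infty$ and is uniform over the class. For large $\nu_0$ this implies $\tau'\le\underline r^{\,\nu+1}$, so the assumption persists.

After step $\nu$ we have used at most $\nu^2/2+O(\nu)$ applications of $T$, and
$$\ln\tau_j\le(\ln r_j+o(1))\,\nu^2/2.$$
By (4.1), the Ritz vectors have errors $O(\tau_j)$. These are the claimed factors.

It remains to reach $\tau\le\underline r^{\,\nu_0}$ at a cost independent of $N$ and $n$. Multiplying the starting subspace by $(A^{-1}B)^i$ reduces the tangent of its largest angle to at most $\mu_m^{-i}\tan\phi$. It shrinks no vector of that subspace by more than the factor $\cos\phi$. Moreover,
$$\Big\|\sum_{t<l}(I-TA)^tTB-A^{-1}B\Big\|\le\mu_1(1-1/\kappa)^l.$$
We use this approximation in place of $A^{-1}B$, with sufficiently large fixed $i$ and $l$. $\square$

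Choosing $\nu_0$, $i$, and $l$ requires only bounds for $\phi$, $\mu_1$, and the gaps. The exact eigenvalues are never used.

## 5. A worst-case preconditioner.

Let $\mathcal Y=\mathbb R^{m+N}$ have the orthonormal basis $e_1,\dots,e_m,f_1,\dots,f_N$. We construct matrices $\hat A,\hat B,\hat K$ from parameters $\theta_1,\dots,\theta_N\in\operatorname{span}\{e_1,\dots,e_m\}$. The parameter $\theta_k$ will be chosen after the method has requested its $k$th application of the preconditioner. We say that a quantity is *fixed at step $k$* if it depends only on $\theta_1,\dots,\theta_k$.

Define
$$\mathcal Y_k=\operatorname{span}\{e_1,\dots,e_m,f_1,\dots,f_k\},\qquad \mathcal N_k=\operatorname{span}\{f_i+\theta_i:\ i\le k\},$$
$$\mathcal Z_k=\mathcal N_k+\operatorname{span}\{e_1,\dots,e_{m-1}\}.$$
The vectors $e_j$ will be the solutions, and $\mathcal N_k$ will contain everything the method can compute in $k$ steps.

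Let $h_k$ be the unit vector in $\mathcal Z_k$ that is orthogonal to $\mathcal Z_{k-1}$ and has $c_k=(h_k,f_k)>0$. The matrix $U=\sum_kf_kh_k^T$ is a contraction. Set
$$\hat A=(1+\beta^2)I-\beta(U+U^T),\qquad\hat B=\tfrac14(1+\beta)^2(2I-U-U^T).$$
Then $(1-\beta)^2I\le\hat A\le4I$, and $\hat A-\hat B=\frac14(1-\beta)^2(2I+U+U^T)$.

Let $\Pi_0$ be the orthogonal projector onto $\mathcal Y_0$. Since $\Pi_0U=0$, we have $2I\pm(U+U^T)\ge(I\pm U)^T(I\pm U)\ge\Pi_0$. Therefore
$$\hat B\ge\tfrac14(1+\beta)^2\Pi_0,\qquad\hat A-\hat B\ge\tfrac14(1-\beta)^2\Pi_0. \tag{5.1}$$

For $j<m$, both $U$ and $U^T$ annihilate $e_j$. Also $\mu_m=(1+\beta)^2/(4\beta)$, so $\mu_m\hat A-\hat B$ is a multiple of $I$. Hence
$$(\mu_j\hat A-\hat B)e_j=\alpha_je_j,\qquad j=1,\dots,m, \tag{5.2}$$
where $\alpha_j$ depends only on $\mu_j$ and $\beta$.

The compression of $U$ to $\mathcal Y_k$ is fixed at step $k$, and both $U$ and $U^T$ map $\mathcal Z_k$ into $\mathcal Y_k$. Thus
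$$x\in\mathcal Z_k\quad\Longrightarrow\quad Ux,\ \hat Ax,\ \hat Bx\ \text{ lie in $\mathcal Y_k$ and are fixed at step $k$.} \tag{5.3}$$
For such $x$ we have $(x,f_k)=c_k(x,h_k)$, and so
$$(Ux,f_k)=(x,f_k)/c_k,\qquad(U^Tx,f_k)=c_k(x,f_k). \tag{5.4}$$

Now let $v_1,\dots,v_N$ be $\hat A$-orthonormal, with $v_k\in\mathcal N_k$ and $t_k=(v_k,f_k)>0$. The vector $v_k$ is fixed at step $k$. Put
$$\Phi=I-\beta U,\qquad\Psi=\sum_kf_kv_k^T\hat A,\qquad \hat K=\frac{(1+q_0^2)\hat A-q_0(\Phi^T\Psi+\Psi^T\Phi)}{(1-q_0)^2}.$$
We have $\Phi^T\Phi\le\hat A$, and $\Psi^T\Psi\le\hat A$ by Bessel's inequality. For every choice of the parameters, therefore,
$$\hat A\le\hat K\le\kappa\hat A.$$

By (5.3),
$$(1-q_0)^2\hat Kv_k=(1+q_0^2)\hat Av_k-q_0(f_k-\beta h_k)-q_0\sum_{i\le k}(\Phi v_k,f_i)\hat Av_i. \tag{5.5}$$
This vector lies in $\mathcal Y_k$ and is fixed at step $k$. Put $p_k=t_k(1-\beta/c_k)$. By (5.4), $(\Phi v_k,f_k)=p_k$ and $(\hat Av_k,f_k)=p_k(1-\beta c_k)$. Hence
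$$(1-q_0)^2(\hat Kv_k,f_k)=(1-\beta c_k)(p_k-q_0)(1-q_0p_k). \tag{5.6}$$

**LEMMA 5.1.** *Let $\theta_1,\dots,\theta_{k-1}$ and $g\in\mathcal Y_{k-1}$ be given. There is a $\theta_k$ such that $p_k=q_0$, and such that $\hat K^{-1}g$ lies in $\mathcal N_k$ and is fixed at step $k$.*

*Proof.* By (5.5), $\hat K\mathcal N_{k-1}$ is a subspace of $\mathcal Y_{k-1}$ of codimension $m$, fixed at step $k-1$. We may assume that it does not contain $g$. Otherwise the claim about $\hat K^{-1}g$ already holds, and we replace $g$ with any vector of $\mathcal Y_{k-1}$ outside it.

Let $\Pi$ be the orthogonal projector onto the orthogonal complement of $\hat K\mathcal N_{k-1}+\operatorname{span}\{g\}$ in $\mathcal Y_{k-1}$. Then $F(\theta_k)=\Pi\hat Kv_k$ is a continuous map from an $m$-dimensional space to an $(m-1)$-dimensional one.

Let $S$ be the reflection that changes the sign of $f_k$ only. Replacing $\theta_k$ with $-\theta_k$ replaces $h_k$ with $-Sh_k$. It therefore conjugates the compressions of $U$ and $\hat A$ to $\mathcal Y_k$ by $S$, and replaces $v_k$ with $-Sv_k$. By (5.5), $\hat Kv_k$ becomes $-S\hat Kv_k$. Thus $F$ is odd and $p_k$ is even.

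The set $\Omega=\{\theta_k:\ p_k>q_0\}$ is therefore open and symmetric. At $\theta_k=0$ we have $h_k=f_k$ and, by (5.3), $v_k=f_k/(1-\beta)$. So $p_k=1$ there, and $0\in\Omega$. The set is also bounded, because $\mathcal Y_0\cap\mathcal N_{k-1}=\{0\}$ and
$$p_k\le t_k=\frac1{\operatorname{dist}_{\hat A}(f_k+\theta_k,\mathcal N_{k-1})}\le\frac1{(1-\beta)\operatorname{dist}(\theta_k,\mathcal N_{k-1})}.$$

The Borsuk–Ulam theorem [3, section 4] states that a continuous odd map into $\mathbb R^{m-1}$ has a zero on the boundary of every bounded symmetric open neighborhood of $0$ in $\mathbb R^m$. Choose such a zero of $F$ on $\partial\Omega$.

At this point $p_k=q_0$, so $\hat Kv_k\in\mathcal Y_{k-1}$ by (5.6). Since $F=0$, we obtain $\hat Kv_k\in\hat K\mathcal N_{k-1}+\operatorname{span}\{g\}$. The coefficient of $g$ is nonzero because $\hat K$ is nonsingular. Thus $g\in\hat K\mathcal N_k$, and the action of $\hat K$ on $\mathcal N_k$ is fixed at step $k$. $\square$

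**LEMMA 5.2.** *Suppose that $p_k=q_0$ for all $k$. Put $\Delta_j=\operatorname{dist}_{\hat A}(e_j,\mathcal N_N)$ and $c=(c_1\cdots c_N)^{1/N}$. Then $\beta<c\le1$ and*
$$\Delta_m\ge(1-\beta)c^N,\qquad\Delta_1\cdots\Delta_m\ge\big(q_0\psi(c)\big)^N. \tag{5.7}$$

*Proof.* The condition $p_k=q_0$ gives $c_k>\beta$ and $t_k=q_0/(1-\beta/c_k)$.

The matrix $[e_1,\dots,e_m,h_1,\dots,h_N]$ is triangular, with determinant $c^N$. Its columns other than $e_m$ form an orthonormal basis of $\mathcal Z_N$. Thus $\operatorname{dist}(e_m,\mathcal Z_N)=c^N$. Since $\mathcal N_N\subset\mathcal Z_N$, the first bound follows.

The matrices $[e_1,\dots,e_m,v_1,\dots,v_N]$ and $\Phi$ are also triangular. Hadamard's inequality in the $\hat A$-based scalar product and the bound $\hat A\ge\Phi^T\Phi$ give
$$\Delta_1\cdots\Delta_m\ge(\det\hat A)^{1/2}\prod_kt_k\ge\prod_k(1-\beta c_k)t_k=\prod_kq_0\psi(c_k).$$
The convexity of $\ell$ gives $\prod_k\psi(c_k)\ge\psi(c)^N$. $\square$

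The two bounds in (5.7) conflict, and this is why the costs add. Progress on $e_m$ requires a small $c$. That makes $\psi(c)$ large and slows the decrease of the product of all the errors.

## 6. The lower bound for deterministic methods.

We embed the construction in an eigenvalue problem. We then hide the coordinates, so that products with arbitrary vectors give no advantage.

**The main space.** On $\mathbb R^m\oplus\mathcal Y$, put $\bar A=I\oplus\hat A$ and $\bar T=I\oplus\hat K^{-1}$. Given a symmetric $m$-by-$m$ matrix $B_0$, a basis $a_1,\dots,a_m$ of $\mathbb R^m$, and $\delta>0$, define the symmetric matrix $\bar B$ by
$$(\bar Ba_i,a_j)=(B_0a_i,a_j)-\delta^2\alpha_i(e_i,e_j),\qquad(\bar Ba_i,y)=\delta\alpha_i(e_i,y),\qquad(\bar By,y')=(\hat By,y')$$
for $y,y'\in\mathcal Y$. From (5.2),
$$(\mu_j\bar A-\bar B)(a_j+\delta e_j)=(\mu_jI-B_0)a_j. \tag{6.1}$$

In this section we take the standard basis and $B_0=\operatorname{diag}(\mu_j)$. Then $a_j+\delta e_j$ is an eigenvector with eigenvalue $\mu_j$. By (5.1), $\bar B\ge0$ for small $\delta$, independently of $N$ and the parameters $\theta_k$. Since $\bar B\le\bar A$ on $\mathcal Y$, which has codimension $m$, the other eigenvalues lie in $[0,1]$.

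**The auxiliary space.** Let $\mathcal F$ have an orthonormal basis indexed by the words of length at most $N+2$ in the letters $1,2$. Let $\omega$ be the empty word. Let $L_i$ prefix the letter $i$, giving zero on words of maximal length. On $\mathcal F$, put
$$\bar T=I,\qquad\bar A=\frac{\kappa+1}{2\kappa}I+\frac{\kappa-1}{4\kappa}(L_1+L_1^T),\qquad\bar B=\frac1{4\kappa}(2I+L_2+L_2^T).$$
These matrices satisfy (3.1). A monomial in $\bar A,\bar B$ of degree at most $N+1$ sends $\omega$ to a nonzero multiple of the corresponding word, plus shorter words. The images of $\omega$ under these monomials are therefore linearly independent.

Given a method with budget $N$ and at most $Q$ products, we add $Q+2m$ orthogonal copies of $\mathcal F$ to the main space. Denote their empty words by $\omega_1,\omega_2,\dots$. We call the result the *model space* and let $n$ be its dimension.

The model starting vectors are $a_j+\delta\omega_j$. Fix $\delta\le1/2$, independently of $N$ and $Q$, so small that the model problem belongs to the class.

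*Proof of Theorem 2.1*(i). We answer the method's requests while keeping two lists of vectors in $\mathbb R^n$, called primal and dual. Every listed vector $p$ has a *twin* $\bar p$ in the model space, and twins extend linearly to the span of each list. We maintain three properties.

1. Each list is linearly independent, and so are the auxiliary components of its twins.
2. We have $(p,d)=(\bar p,\bar d)$ for all primal $p$ and dual $d$.
3. Once $\theta_1,\dots,\theta_k$ are chosen, all current twins are fixed. The $\mathcal Y$-components of the primal twins lie in $\mathcal N_k$, and those of the dual twins lie in $\mathcal Y_k$.

There are two ways to extend a list.

- To *import* a vector of $\mathbb R^n$ outside the span of the list, we give it the twin $\omega_i+u$. Here $i$ is the first unused copy of $\mathcal F$, and $u$ is chosen in the earlier copies so that property 2 holds. Property 1 for the other list makes this possible.
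- To *export* a model vector, we make it the twin of any vector of $\mathbb R^n$ that satisfies property 2 and lies outside the span of the list. Such a vector exists because the other list is independent and the two lists together never have more than $4(Q+2m)<n$ members.

Whenever $p$ joins the primal list, we export $\bar A\bar p$ and $\bar B\bar p$ to the dual list and declare the results to be $Ap$ and $Bp$. We begin by exporting the model starting vectors to the primal list.

For a product with $A$ or $B$, we import the argument to the primal list if necessary and answer by linearity. The $m$ outputs are imported in the same way.

For a product $Td$, we import $d$ to the dual list if necessary. If $d$ is a combination of earlier arguments of $T$, we answer by linearity. Otherwise we choose the next $\theta_k$ by Lemma 5.1, taking for $g$ the $\mathcal Y$-component of $\bar d$. We then export $\bar T\bar d$ to the primal list and return the result.

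Property 2 holds by construction. Property 3 follows from (5.3), the definition of $\bar B$, and Lemma 5.1.

To verify property 1, call the auxiliary components of the twins of the starting and imported vectors *generators*. Each generator involves a new copy of $\mathcal F$. Hence the monomials of degree at most $N+1$, applied to the generators, give independent vectors, and it suffices to check the independence of formal expressions.

The dual expressions are the dual generators, together with $\bar A$ and $\bar B$ times each primal expression. They are independent if the primal ones are. The primal expressions are the primal generators, together with independent combinations of earlier dual expressions. Those combinations contain no primal generator in degree zero. Property 1 follows by induction.

When the method stops or exhausts its budget, choose any remaining $\theta_k$ by Lemma 5.1. Let $Z,D$ be the matrices formed by the two lists, and let $\bar Z,\bar D$ be those of their twins. All four have full column rank, and $D^TZ=\bar D^T\bar Z$.

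There is then a nonsingular $M$ with $M\bar Z=Z$ and $D^TM=\bar D^T$. To construct it, first extend the correspondence $\bar Zu\mapsto Zu$ by matching preimages, under $\bar D^T$ and $D^T$, of a basis complementary to the range of $D^TZ$. Then match the remaining directions in the two kernels, which have equal dimensions.

The problem
$$A=M^{-T}\bar AM^{-1},\qquad B=M^{-T}\bar BM^{-1},\qquad T=M\bar TM^T$$
reproduces all our answers. It is congruent to the model problem, so it belongs to the class and has the same angles.

By property 3, the twins of the outputs have $\mathcal Y$-components in $\mathcal N_N$. The matrix $\bar A$ is block diagonal, and $\|a_j+\delta e_j\|_{\bar A}\le2$. Hence $\varepsilon_j(N)\ge\delta\Delta_j/2$. Lemma 5.2 gives a number $c\in(\beta,1]$, depending on $N$, with
$$\varepsilon_m(N)\ge C^{-1}c^N,\qquad\varepsilon_1(N)\cdots\varepsilon_m(N)\ge C^{-1}\big(q_0\psi(c)\big)^N. \tag{6.2}$$

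Take $N$th roots along a subsequence on which $c$ converges to some $c_*$. The second bound keeps $\psi(c)$ bounded, so $c_*>\beta$. The first gives $r_m\ge c_*$. Since $\psi$ is decreasing,
$$r_1\cdots r_m\ge q_0\psi(c_*)\ge q_0\psi(r_m),$$
which is (2.1). $\square$

## 7. Block methods and shifted systems.

Consider methods that apply $T$ only to residuals of some of the $m$ leading current Ritz vectors. Suppose that each trial subspace is spanned by the current leading Ritz vectors and by any selection of earlier ones and of preconditioned residuals. This description covers LOBPCG and the block Davidson methods [8, (5.1), (9.1), (9.2)], also when converged residuals are skipped.

**COROLLARY 7.1.** *In the worst case over the class, such a method needs at least*
$$\sum_{j=1}^m\frac{\ln(1/\varepsilon)}{|\ln q_j|}-C$$
*applications of $T$ to reach the common accuracy $\varepsilon$. For $m>1$, the leading coefficient is strictly larger than $w$.*

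*Proof.* For $m=1$, the condition $p_k=q_0$ at every step implies $\hat K\mathcal N_k=\mathcal Y_{k-1}$, by (5.6) and a count of dimensions. The construction then needs no knowledge of the method. On the main space, with starting vector $a_1$, any $k$ preconditioned steps stay in $\mathbb R\oplus\mathcal N_k$.

Lemma 5.2, applied to the compression to $\mathcal Y_k$, bounds the error from below by $C^{-1}\max\{c,q_0\psi(c)\}^k$. This is at least $C^{-1}q_1^k$, because $q_1=q_0\psi(q_1)$ and $\psi$ is decreasing.

Now take the direct sum of $m$ such problems, one for each $\mu_j$, with $N$ large and $\delta$ small. Each summand contributes exactly one Ritz value above $1$, and it lies in $[\mu_j-O(\delta^2),\mu_j]$. These intervals are disjoint. By induction, the trial subspaces split, and each leading Ritz vector lies in one summand. Every application of $T$ therefore advances only one summand, and the costs add.

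The last claim follows from $q_j>q_0$. $\square$

For a cluster with a small gap $\gamma$, the ratio of the two leading coefficients is close to $m$. Thus LOBPCG is not asymptotically optimal for several simple eigenvalues, even if its conjectured rate is granted.

**COROLLARY 7.2.** *Theorem 2.1 and Corollary 2.2 also hold for the systems* (3.2) *under* (3.1), *with relative errors in the $A$-norm. They hold even when all the right-hand sides coincide.*

*Proof.* The upper bounds are Theorem 3.2. For the lower bound, let $B_0$ be diagonal with distinct entries in $(0,1)$. Put $g=(1,\dots,1)^T$ and $a_j=(\mu_jI-B_0)^{-1}g$. These vectors are the columns of a nonsingular Cauchy matrix.

By (5.1), $0\le\bar B\le\bar A$ for small $\delta$. By (6.1), the solutions in the main space are $a_j+\delta e_j$. Repeat the proof of section 6, beginning by exporting the right-hand side $g+\omega_1$ to the dual list. The solutions have bounded norms and $\mathcal Y$-components $\delta e_j$, so (6.2) follows as before. $\square$

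## 8. Conclusion.

For simple wanted eigenvalues and in exact arithmetic, we have obtained the following.

- Inequality (2.1) limits the worst-case asymptotic factors of every deterministic matrix-free method. Algorithm 4.1 attains it for every $\kappa>1$ and every spectrum in the class.
- One ideal eigenvector computation plus $m-1$ linear solves is sufficient for a common accuracy, and is necessary up to the factor $1+1/(3\kappa-3)$. We suggest the number $w$ in (2.2) as the benchmark requested in [8].
- LOBPCG and the block Davidson method miss this benchmark by a factor that can approach $m$.

The results have limits. For a common accuracy and fixed $\kappa$, the small interval in (2.4) is closed only for $m=1$ and in the limit of a tight cluster. We do not know whether randomized methods can violate (2.1). The lower-order terms in the upper bounds grow as the wanted eigenvalues coalesce, so the gain is guaranteed only at high accuracy. We have not analyzed rounding errors or tested the algorithms numerically.
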